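# Distribution Regression in Duration Analysis when Censoring Depends on the Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan–Meier distribution regression rests on two conditions: the duration is independent of the censoring time, and covariates do not predict censoring once the duration is given. This article shows that the first can be dropped when a continuous covariate enters the index linearly with a non-zero coefficient. The conditional distribution of a continuous duration is then identified on any window where exits can be recorded, even if the link is unknown, provided it has a positive analytic density. Discrete and mixed durations are covered for the logit, probit and complementary log-log links when the coefficient is bounded away from zero with known sign. For estimation we take a known link, such as the logit or complementary log-log, a known sign, bounded covariates and a continuous duration. The minimax rate for the coefficients at a given duration is $n^{-1/3}$. Indexed instead by the quantile level of the latent duration, a smooth coefficient process is estimated at rate $n^{-1/2}$, with a Gaussian limit and a valid bootstrap. The probability of recording an exit may be any function of the duration that is bounded away from zero.

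## 1. Introduction

Research on duration regression with dependent censoring has followed two main routes. The first restricts the joint law of the duration $T$ and the censoring time $C$. The copula may be known (Zheng and Klein, 1995) or parametric (Lo and Wilke, 2022; Deresa and Van Keilegom, 2024). It may also be unrestricted, if covariates act on both risks through time-invariant indices (Heckman and Honoré, 1989; Lee, 2006). Recently, Tedesco (2026) identified an unknown Archimedean copula from a covariate that moves $C$ but not $T$. The second route assumes less and recovers less: Shih et al. (2026) identify ratios of covariate effects, and Willems et al. (2025) bound time-varying coefficients. Some restriction is unavoidable, because without one the data can always be explained by independent censoring (Tsiatis, 1975).

Distribution regression (DR), due to Foresi and Peracchi (1995) and Chernozhukov et al. (2013), lets the effect of the covariates $X$ change freely along the spell. Peng and Huang (2007) estimate its complementary log-log (cloglog) version when $T$ and $C$ are independent given $X$. Delgado, García-Suaza and Sant'Anna (2022), DGS henceforth, treat general links with Kaplan–Meier weights. They need follow-up to cover the support of $T$, and they impose the two conditions of Stute (1993):

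- (a) $T$ and $C$ are independent;
- (b) the censoring indicator is independent of $X$ given $T$.

Condition (a) is doubtful in survey data on unemployment, where finding a job can itself lead a worker to leave the panel; see van den Berg et al. (1994) on this concern.

This article removes (a) and puts no copula or other model of the dependence in its place. Its role is taken over by one continuous covariate $Z$ that affects the duration. There are three main results.

First, the conditional distribution of a continuous duration is point identified on any window where exits have a positive chance of being recorded. The link may be any unknown distribution function with a positive analytic density. Censoring may depend on the duration and on every covariate other than $Z$. For the three usual links, with a coefficient of $Z$ that is bounded away from zero and has known sign, the duration may also be discrete or mixed.

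The other two results are for a known link, a known sign, bounded covariates and a continuous duration, under (b) and the regularity conditions of Section 4. The second is that losing (a) has a definite cost: the minimax rate for the coefficients at a given duration is $n^{-1/3}$.

The third is that this cost falls only on the marginal distribution of $T$. Indexed by the quantile level of $T$, a smooth coefficient process can still be estimated at rate $n^{-1/2}$, with a functional central limit theorem. This holds although the quantiles themselves are not estimable at that rate, and with no smoothness or monotonicity of the censoring mechanism. Whether an effect is zero, constant, sign-changing or U-shaped does not depend on the indexing. These questions, which motivate DGS, can therefore be studied at the parametric rate without (a). Condition (a) also becomes testable.

Our starting point comes from the literature on nonresponse. If selection depends only on the outcome, the law of the covariates given the outcome is unaffected by it. Chen (2001), Tang et al. (2003), Zhao and Shao (2015) and Zhao and Ma (2022) use this kind of restriction in parametric outcome models. Chen et al. (2017) use it to estimate, up to scale, the constant slopes of a transformation model. D'Haultfœuille (2010) obtains nonparametric identification under a completeness condition, but needs every outcome value to be observable, which fails with finite follow-up. In DR every coefficient is an unknown function, and our argument is local in time. To our knowledge, the identification theorem and both rates are new.

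The approach has limits. It relies on the index being linear in $Z$. It neither contains nor is contained in the model where $T$ and $C$ are independent given $X$. We make no efficiency claim and do not study finite samples.

Section 2 presents the model and its identification, Section 3 the estimators, and Section 4 their asymptotic theory. Section 5 applies the theory to testing and to marginal effects. Proofs are in the Appendix.

## 2. Distribution Regression with Dependent Censoring

We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$, $\delta=1\{T\le C\}$ and $X=(Z,W')'\in\mathbb R^k$ with $Z$ scalar. Write $\mathbf X=(1,X')'$ and $\mathbf x=(1,x')'$. Fix a window $\mathcal T=[t_-,t_+]$ and let $\mathcal T^\circ=(t_-,t_+]$. The DR model for the conditional distribution function of $T$ is
$$
F(t|X)=\Lambda(\mathbf X'\theta(t))\quad\text{for all }t\in\mathcal T,\ \text{a.s.}\tag{2.1}
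$$
The coefficient of $Z$ is denoted by $\beta(t)$. Nothing is assumed outside the window, so follow-up may end at $t_+$.

**Assumption 2.1.** Model (2.1) holds, and $\Lambda$ is a distribution function with a strictly positive, real-analytic density $\lambda$ on $\mathbb R$.

The logit, probit and cloglog links qualify. So does $\Lambda(u)=1-\mathbb E\exp(-\xi e^u)$ for every frailty $\xi>0$, which covers mixed proportional hazard models.

**Assumption 2.2.** On $\{T\in\mathcal T^\circ\}$, $\mathbb P(\delta=1|T,X)=p(T,W)>0$ for some unknown measurable function $p$.

Apart from positivity, this is weaker than (b). It allows $C$ to be any function of $T$, $W$ and a shock independent of $(T,X)$.

**Assumption 2.3.** Almost surely, the support of $Z$ given $W$ contains a non-degenerate interval, and $\mathbb P(T\in\mathcal T^\circ|W)>0$.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold. Consider any second law of $(T,C,X)$ that satisfies Assumptions 2.1 and 2.2 and generates the same law of $(Y,\delta,X)$. The two laws have the same $F(t|X)$ for every $t\in\mathcal T$ in each of the following cases.*

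*(i) The true $\theta$ is continuous and $\mathbb P(T\in\mathcal T^\circ,\beta(T)=0)=0$. The two links may differ.*

*(ii) Both laws have the same logit, probit or cloglog link, and both satisfy $\inf_{\mathcal T}\beta>0$. The duration may be discrete, continuous or mixed.*

*If the link is known and $X$ is not concentrated on a hyperplane, $\theta(t)$ is identified as well.*

To see the idea, fix $W$ and suppose that $\theta$ is differentiable. Among spells seen to end at $t$, the density of $Z$ relative to its population law is proportional to
$$
\lambda(\mathbf x'\theta(t))\;\mathbf x'\dot\theta(t),
$$
whatever $p$ is. The population law is known, because covariates are recorded for censored spells too. The second factor is affine in $z$, so its zero set determines it up to scale. What remains is proportional to $\partial F(t|x)/\partial z$. Normalizing and integrating in $z$ gives $F(t|x)$.

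Some covariate effect is necessary. If all slopes are zero, the construction in the proof of Theorem 4.1(ii) gives observationally equivalent laws with different duration distributions.

## 3. The Sliced Distribution Regression

From now on $\Lambda$ is known and $p$ does not depend on $W$. If $p$ depends on covariates with finitely many values, the method can be applied within their cells. Let $P$ and $P_n$ be the law and the empirical law of $X$, and write $Pf=\int f\,dP$.

Let $F_T$ be the marginal distribution function of $T$, and suppose it has no atoms in $\mathcal T^\circ$. Put $V=F_T(T)$ and $v_\pm=F_T(t_\pm)$. Define the *quantile-indexed coefficients* $\vartheta$ on $[v_-,v_+]$ by
$$
\theta(t)=\vartheta(F_T(t)).
$$
For $\varphi=(\theta',b')'\in\mathbb R^{2k+2}$, let
$$
g_\varphi(x)=\lambda(\mathbf x'\theta)\,\mathbf x'b .
$$
Set $\varphi(v)=(\vartheta(v)',\dot\vartheta(v)')'$ and abbreviate $g_v=g_{\varphi(v)}$. Then
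$$
\mathbb P(X\in dx\,|\,V=v,\delta=1)=g_v(x)P(dx),\qquad v=P\Lambda(\mathbf x'\vartheta(v)).\tag{3.1}
$$
Spells that end at about the same time thus reveal a point of the curve $\vartheta$, its derivative there, and the unobserved level $v$.

Fix $\mathcal V=[a_1,a_2]\subset(v_-,v_+)$. Integration by parts gives, for $v\in\mathcal V$,
$$
\vartheta(v)=\int M(v,s)\varphi(s)\,ds,\tag{3.2}
$$
where
$$
M(v,s)=1\{s\in\mathcal V\}\left[\frac{I_{k+1}}{a_2-a_1},\ \Big(\frac{s-a_1}{a_2-a_1}-1\{s>v\}\Big)I_{k+1}\right].
$$
This writes a point value as an integral with a bounded kernel, so local estimation errors can average out. Let $\Phi=\Theta\times\mathcal B$ be the parameter set for $\varphi$.

**Algorithm 3.1.**

*Step 1.* Sort the uncensored observations with $Y_i\in\mathcal T^\circ$ by duration. Cut them into consecutive blocks $B_1,\dots,B_L$ of size $N$, discarding any remainder. Let $P_j$ be the empirical law of the covariates in $B_j$.

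*Step 2.* For each block compute
$$
\hat\varphi_j=(\hat\theta_j',\hat b_j')'\in\arg\min_{\varphi\in\Phi}\{P_ng_\varphi^2-2P_jg_\varphi\},\qquad \hat v_j=P_n\Lambda(\mathbf x'\hat\theta_j).\tag{3.3}
$$

*Step 3.* Set $\hat\theta_n(t)=\hat\theta_j$, where $B_j$ is the first block containing a duration of at least $t$, or the last block if there is none.

*Step 4.* Let $\hat\varphi(\cdot)$ interpolate the points $(\hat v_j,\hat\varphi_j)$ linearly, and set
$$
\hat\vartheta_n(v)=\int M(v,s)\hat\varphi(s)\,ds .
$$

If there is no block, both estimators equal a fixed point of $\Theta$. The same convention applies to $\hat\vartheta_n$ unless $\hat v_1<\dots<\hat v_L$ and $\mathcal V\subset[\hat v_1,\hat v_L]$. Under the conditions of Theorem 4.2 these exceptions have vanishing probability.

The slicing is borrowed from Li (1991). The criterion in (3.3) is the least-squares criterion for a density ratio (Kanamori et al., 2009).

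## 4. Asymptotic Theory

Let $\mathcal X$ be the support of $X$, and fix $\kappa>0$.

**Assumption 4.1.** Assumption 2.1 holds and $\dot\lambda/\lambda$ is not a rational function. The set $\mathcal X$ is bounded and contains $k$ non-degenerate segments $I_l\times\{w_l\}$, with $w_1,\dots,w_k$ affinely independent. The set $\Theta$ is compact and convex, the coefficient of $Z$ is positive on $\Theta$, and $\theta(t)$ is interior to $\Theta$ for $t\in\mathcal T$.

The link condition holds for the logit and cloglog, and excludes the probit. The components of $W$ may be discrete. Only the coefficient of $Z$ has a restricted sign.

**Assumption 4.2.** On $\{T\in\mathcal T^\circ\}$, $\mathbb P(\delta=1|T,X)=p(T)\ge\kappa$.

**Assumption 4.3.** $T$ has no atoms in $\mathcal T^\circ$, and $v_+-v_-\ge\kappa$. For almost every $v$, $\|\dot\vartheta(v)\|\le1/\kappa$ and $\mathbf x'\dot\vartheta(v)\ge\kappa$ on $\mathcal X$. The set $\mathcal B$ is a closed ball about zero with radius greater than $1/\kappa$.

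The function $\vartheta$ is automatically well defined and Lipschitz. Indeed, for $s<t$, monotonicity of the index and Assumption 4.1 give
$$
F_T(t)-F_T(s)\ge c\,\mathbb E|\mathbf X'(\theta(t)-\theta(s))|\ge c'\|\theta(t)-\theta(s)\|.
$$

Let $\mathcal P$ be the set of laws of $(T,C,X)$ that satisfy Assumptions 4.1–4.3 for given $P$, $\Lambda$, $\Phi$ and $\kappa$.

**Theorem 4.1.** *(i) If $N=\lceil n^{2/3}\rceil$, then*
$$
\sup_{\mathcal P}\ \sup_{t\in\mathcal T}\ \mathbb E\|\hat\theta_n(t)-\theta(t)\|=O(n^{-1/3}).
$$

*(ii) Let $\kappa\le1/3$ and fix $t$. Suppose $\mathcal P$ contains a law with $\dot\vartheta$ Lipschitz and $v_-<F_T(t)<v_+$. Then*
$$
\liminf_{n\to\infty}\ n^{1/3}\inf_{\tilde\theta_n}\sup_{\mathcal P}\mathbb E\|\tilde\theta_n-\theta(t)\|>0,
$$
*where the infimum is over all estimators. The bound already holds over pairs of laws with the same $\vartheta$, one of which has $C$ independent of $(T,X)$.*

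The obstacle is therefore $F_T$, not $\vartheta$. To estimate $\vartheta$ faster, we assume that it is smooth. No further condition is placed on $p$ or $F_T$.

**Assumption 4.4.** $\vartheta$ has a Lipschitz second derivative on $[v_-,v_+]$, and $N=\lceil n^\alpha\rceil$ with $2/3<\alpha<3/4$.

The choice $\alpha=0.7$ is valid whatever the censoring mechanism. Let $\nabla g_v$ be the gradient of $g_\varphi$ in $\varphi$ at $\varphi(v)$, and define
$$
\mathcal I(v)=P(\nabla g_v\nabla g_v'),\qquad m(v)=\begin{pmatrix}P[\lambda(\mathbf x'\vartheta(v))\mathbf x]\\0\end{pmatrix},\qquad A(v)=\{I-\dot\varphi(v)m(v)'\}\mathcal I(v)^{-1}.
$$
The inverse exists by Lemma A.3. Put
$$
\begin{aligned}
f_v(x)&=A(v)\{\nabla g_v(x)-P(g_v\nabla g_v)\},\\
h_v(x)&=A(v)\{g_v(x)\nabla g_v(x)-P(g_v\nabla g_v)\}+\dot\varphi(v)\{\Lambda(\mathbf x'\vartheta(v))-v\},
\end{aligned}
$$
and
$$
\psi_i(v)=\frac{\delta_i}{p(T_i)}M(v,V_i)f_{V_i}(X_i)-\int M(v,s)h_s(X_i)\,ds,\tag{4.1}
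$$
where the first term is zero if $V_i\notin\mathcal V$.

**Theorem 4.2.** *Under Assumptions 4.1–4.4, uniformly in $v\in\mathcal V$,*
$$
\hat\vartheta_n(v)-\vartheta(v)=\frac1n\sum_{i=1}^n\psi_i(v)+o_p(n^{-1/2}).
$$
*Moreover, $\sqrt n(\hat\vartheta_n-\vartheta)$ converges weakly in $\ell^\infty(\mathcal V)^{k+1}$ to a centered tight Gaussian process $\mathbb Z$ with covariance $\mathbb E[\psi_1(v)\psi_1(s)']$.*

The inverse probability weight in (4.1) arises although no model for $p$ is fitted. Blocks of equal size lie further apart on the quantile scale where more exits go unrecorded, and the spacings of the $\hat v_j$ measure this.

For inference, form $\hat\psi_i(v)$ from (4.1) as follows. Replace $P$ by $P_n$, $\varphi$ by $\hat\varphi$, and $\dot\varphi$ by the right derivative of $\hat\varphi$. For $i\in B_j$ with $1<j<L$, replace $V_i$ by $\hat v_j$ and $1/p(T_i)$ by $n(\hat v_{j+1}-\hat v_{j-1})/(2N)$. For all other $i$, set the first term to zero. With independent Rademacher signs $R_i$, drawn independently of the data, let
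$$
\hat\vartheta_n^*(v)=\hat\vartheta_n(v)+\frac1n\sum_{i=1}^nR_i\hat\psi_i(v).
$$

**Theorem 4.3.** *Under Assumptions 4.1–4.4, $\sqrt n(\hat\vartheta_n^*-\hat\vartheta_n)$ converges weakly to $\mathbb Z$ conditionally on the data, in probability.*

At an atom $t$ of $T$, the uncensored spells of length $t$ form a single block. Apply (3.3) to it with $g_\varphi$ replaced by $\gamma\{\Lambda(\mathbf x'\theta)-\Lambda(\mathbf x'\theta_-)\}$, minimizing over $(\theta,\theta_-,\gamma)\in\Theta^2\times[0,\bar\gamma]$.

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold with the logit or cloglog link. Let $t\in\mathcal T^\circ$ satisfy $\mathbb P(T=t)>1/\bar\gamma$. Suppose $\theta(t-)$ is interior to $\Theta$ and $\mathbf x'(\theta(t)-\theta(t-))>0$ on $\mathcal X$. Then the resulting estimator of $\theta(t)$ is $\sqrt n$-consistent and asymptotically normal.*

This result is for a fixed atom. It is not uniform as the mass of the atom tends to zero.

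## 5. Applications

Assumptions 4.1–4.4 are maintained in this section.

### 5.1. Testing Restrictions on the Coefficients

Since $F_T$ is non-decreasing, a component of $\vartheta$ is zero, constant or monotone on $\mathcal V$ exactly when the same is true of that component of $\theta$ on $\{t:F_T(t)\in\mathcal V\}$. For example, constancy of all slopes can be tested with
$$
\sqrt n\sup_{v\in\mathcal V}\Big\|[0,I_k]\Big(\hat\vartheta_n(v)-\frac1{a_2-a_1}\int_{\mathcal V}\hat\vartheta_n(s)\,ds\Big)\Big\|.
$$
With the cloglog link this is a test of proportional hazards. Critical values come from the same functional of $\hat\vartheta_n^*-\hat\vartheta_n$. By Theorems 4.2 and 4.3 the test is consistent, and it has the correct asymptotic level whenever its null limit is non-degenerate. Uniform confidence bands are obtained in the same way.

### 5.2. Average Distribution Marginal Effects

At the $v$-th quantile of $T$, the average distribution marginal effect of DGS is
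$$
[0,I_k]\,\vartheta(v)\;P\lambda(\mathbf x'\vartheta(v)).
$$
Estimate it by substituting $\hat\vartheta_n$ and $P_n$. The expansion in Theorem 4.2 gives joint convergence with the empirical process of $X$. By the delta method, the estimator is $\sqrt n$-consistent with a Gaussian limit in $\ell^\infty(\mathcal V)^k$.

### 5.3. Testing Independent Censoring

Let $\hat F_{KM}$ be the Kaplan–Meier estimator and $F_{KM}$ its probability limit. Condition (a) implies $F_{KM}=F_T$, whereas the $\hat v_j$ estimate values of $F_T$ with or without (a). Define
$$
S_n(t)=\frac1n\sum_{j=1}^L\sum_{i\in B_j}1\{Y_i\le t\}\{\hat v_j-\hat F_{KM}(Y_i)\}.
$$

**Corollary 5.1.** *Suppose also that $\mathbb P(Y>t_+)>0$. Uniformly on $\mathcal T$,*
$$
S_n(t)\to_p\mathbb E[\delta\,1\{t_-<Y\le t\}(F_T-F_{KM})(Y)].
$$
*If $T$ and $C$ are independent, $\sqrt nS_n$ converges weakly in $\ell^\infty(\mathcal T)$ to a centered Gaussian process.*

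The probability limit vanishes identically only if the Kaplan–Meier estimator is consistent at $F_T$-almost every point of $\mathcal T^\circ$. At a fixed $t$ with positive limiting variance, an asymptotically exact test results from computing $S_n(t)$ on a fixed number of disjoint subsamples of equal size and applying Student's test.

## Appendix: Proofs

Throughout, $c$ and $K$ denote positive constants that may change from line to line.

### A.1. Identification

**Lemma A.1.** *Let $\Lambda$ and $\tilde\Lambda$ have positive analytic densities $\lambda$ and $\tilde\lambda$. Let $u,\tilde u,\ell,\tilde\ell$ be affine functions of $z$, with $u$ non-constant and $\ell\not\equiv0$. Suppose $\lambda(u)\ell=\tilde\lambda(\tilde u)\tilde\ell$ on an interval. Then $\tilde u$ is non-constant. Moreover, $\tilde\Lambda(\tilde u)=\Lambda(u)$ if the slopes of $u$ and $\tilde u$ have the same sign, and $\tilde\Lambda(\tilde u)=1-\Lambda(u)$ otherwise.*

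*Proof.* By analyticity the identity holds on $\mathbb R$. Hence $\ell$ and $\tilde\ell$ have the same zeros and are proportional, and so are $\lambda(u)$ and $\tilde\lambda(\tilde u)$. Since $\lambda(u)$ is integrable in $z$, $\tilde u$ is non-constant. Divide each of the two functions by its integral, and integrate from $-\infty$ to $z$. ∎

**Lemma A.2.** *For the logit, probit or cloglog link, the functions $\lambda(u_1),\dots,\lambda(u_q)$ are linearly independent whenever $u_1,\dots,u_q$ are distinct affine functions with positive slopes.*

*Proof.* For the probit and cloglog, $\dot\lambda(u)/\lambda(u)\to-\infty$ as $u\to\infty$. Order the $u_j$ by slope and then by intercept. For $l>j$, $\lambda(u_l)/\lambda(u_j)\to0$ as $z\to\infty$, which gives independence.

For the logit, $\lambda$ is meromorphic with double poles at the odd multiples of $i\pi$. Suppose a non-trivial linear combination vanishes, and take a term $u_j$ of largest slope among those with non-zero coefficient. The point where $u_j(z)=i\pi$ is a pole of no other such term. Indeed, terms with smaller slope have their poles further from the real axis, and terms with equal slope have poles with a different real part. This is a contradiction. ∎

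**Proof of Theorem 2.1.** Condition on $W=w$, outside a null set, and suppress $w$. In this proof $P$ is the law of $Z$, $\nu$ is the law of $T$ restricted to $\mathcal T^\circ$, and $u_t(z)$ is the index. Tildes refer to the second law.

For $P$-almost every $z$, $t\mapsto u_t(z)$ is non-decreasing and right-continuous. A $\nu$-null set is null for $F(\cdot|z)$, and hence for $du_t(z)$, for almost every $z$. Using two such values of $z$, both coefficients of $u_t$ have bounded variation, with Stieltjes measures absolutely continuous with respect to $\nu$. Thus $du_t(z)=\ell_t(z)\nu(dt)$ with $\ell_t$ affine. The chain rule gives $F(dt|z)=r_t(z)\nu(dt)$, where
$$
r_t=\begin{cases}\lambda(u_t)\ell_t,&\nu\{t\}=0,\\ \{\Lambda(u_t)-\Lambda(u_{t-})\}/\nu\{t\},&\nu\{t\}>0,\end{cases}
$$
and $Pr_t=1$ for $\nu$-almost every $t$.

On $\{\delta=1,Y\in\mathcal T^\circ\}$ the law of $(Y,Z)$ is $p(t)r_t(z)\nu(dt)P(dz)$. Integrating out $z$ gives $p\,d\nu=\tilde p\,d\tilde\nu$. So $\nu$ and $\tilde\nu$ are equivalent and have the same atoms. For $\nu$-almost every $t$ we then have $r_t=\tilde r_t$ $P$-almost everywhere, and hence on $\mathbb R$ by analyticity. Call $t$ *good* if the two laws have the same $F(t|\cdot)$ and the same $F(t-|\cdot)$.

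In case (i) there are no atoms. By Lemma A.1, almost every $t$ is either good or satisfies $\tilde F(t|\cdot)=1-F(t|\cdot)$. If $s<t$ are both of the second kind, monotonicity of $F$ and $\tilde F$ forces $\nu(s,t]=0$. These points therefore lie in a $\nu$-null interval, and almost every $t$ is good.

In case (ii), Lemma A.1 shows that almost every non-atom is good. At an atom, differentiation in $z$ gives
$$
\beta(t)\lambda(u_t)-\beta(t-)\lambda(u_{t-})=c\{\tilde\beta(t)\lambda(\tilde u_t)-\tilde\beta(t-)\lambda(\tilde u_{t-})\},
$$
with $u_t\ne u_{t-}$ and $\tilde u_t\neq\tilde u_{t-}$. By Lemma A.2 the positive terms match, and so do the negative terms. Hence $u_t=\tilde u_t$ and $u_{t-}=\tilde u_{t-}$, and the atom is good.

In both cases the good points carry all the mass of $\nu$, which is non-zero. For any $t\in\mathcal T$ there are therefore good points $t_m>t$ with $\nu(t,t_m)\to0$, or good points $t_m\le t$ with $\nu(t_m,t]\to0$. The same limit holds for $\tilde\nu$, by equivalence. Accordingly $F(t_m-|\cdot)$, or $F(t_m|\cdot)$, converges to $F(t|\cdot)$ in $L^1(P)$ under both laws. So $F(t|\cdot)=\tilde F(t|\cdot)$.

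Finally, a known link can be inverted to give $\mathbf X'\theta(t)$, and hence $\theta(t)$. ∎

### A.2. The fit in one block

Let $\Phi_0=\{(\theta,b)\in\Phi:\mathbf x'b\ge\kappa\text{ on }\mathcal X\}$, and write $\mathcal I_\varphi=P(\nabla g_\varphi\nabla g_\varphi')$.

**Lemma A.3.** *Under Assumption 4.1, $\mathcal I_\varphi$ is uniformly positive definite on $\Phi_0$, and*
$$
\|g_\varphi-g_{\varphi_0}\|_{L^2(P)}\ge c\|\varphi-\varphi_0\|\qquad(\varphi\in\Phi,\ \varphi_0\in\Phi_0).
$$

*Proof.* A continuous function that vanishes $P$-almost everywhere vanishes on the $k$ segments. An affine function that vanishes on them is zero.

If $g_\varphi=g_{\varphi_0}$ in $L^2(P)$, Lemma A.1 gives $\mathbf x'\theta=\mathbf x'\theta_0$ on each segment. Then also $\mathbf x'b=\mathbf x'b_0$ there, so $\varphi=\varphi_0$.

Next suppose that the derivative at $\varphi_0$ in a direction $(e,d)$ vanishes:
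$$
\dot\lambda(\mathbf x'\theta_0)(\mathbf x'b_0)(\mathbf x'e)+\lambda(\mathbf x'\theta_0)\,\mathbf x'd=0 .
$$
On each segment $\mathbf x'\theta_0$ is non-constant and $\mathbf x'b_0>0$. Since $\dot\lambda/\lambda$ is not rational, $\mathbf x'e$ vanishes there, and then so does $\mathbf x'd$. Thus $(e,d)=0$, and compactness gives the first claim.

If the second claim failed, there would be a convergent sequence of pairs along which the ratio of the two norms tends to zero. Distinct limits would contradict injectivity. Equal limits would contradict the first claim, by a Taylor expansion. ∎

For a signed measure $\mu$ on $\mathcal X$, let $\|\mu\|_*$ be the largest absolute value on $\Phi$ of $\mu g_\varphi$, $\mu g_\varphi^2$, $\mu\Lambda(\mathbf x'\theta)$ and their partial derivatives in $\varphi$ up to order two. Write $rP$ for the measure with $P$-density $r$.

**Lemma A.4.** *Let $\varphi_0\in\Phi_0$ and $|r|\le K$. Put $\rho=\sup_{\mathcal X}|r-g_{\varphi_0}|$ and $\eta=\|P_n-P\|_*+\|P_j-rP\|_*$. Then $\|\hat\varphi_j-\varphi_0\|\le K(\eta+\rho)$. If $\hat\varphi_j$ is interior to $\Phi$, then*
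$$
\hat\varphi_j-\varphi_0=\mathcal I_{\varphi_0}^{-1}\{(P_j-rP)\nabla g_{\varphi_0}-(P_n-P)(g_{\varphi_0}\nabla g_{\varphi_0})\}+O(\rho+\eta^2).
$$

*Proof.* Up to a constant, the criterion equals $\|g_\varphi-g_{\varphi_0}\|^2_{L^2(P)}+D(\varphi)$, where
$$
D(\varphi)=(P_n-P)g_\varphi^2-2(P_j-g_{\varphi_0}P)g_\varphi .
$$
The first two derivatives of $D$ are bounded by $K(\eta+\rho)$. Comparing the criterion at $\hat\varphi_j$ and at $\varphi_0$, Lemma A.3 gives
$$
c\|\hat\varphi_j-\varphi_0\|^2\le K(\eta+\rho)\|\hat\varphi_j-\varphi_0\|.
$$
This is the first claim. The first-order condition then reads
$$
2\mathcal I_{\varphi_0}(\hat\varphi_j-\varphi_0)+\nabla D(\varphi_0)=O((\eta+\rho)^2).
$$
Replacing $g_{\varphi_0}P$ by $rP$ in $\nabla D(\varphi_0)$ costs $O(\rho)$. ∎

We need two sampling facts under Assumptions 4.1–4.3. Put $\Delta=N/n$ and $\sigma=(\log n/N)^{1/2}$. Let $\mathcal G$ be the $\sigma$-field generated by $(\delta_i,\delta_iY_i)_{i\le n}$. Given $\mathcal G$, the blocks are fixed and the covariates in them are independent, with laws $g_{V_i}P$ by (3.1). Define
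$$
\bar V_j=\frac1N\sum_{i\in B_j}V_i,\qquad \bar r_j=\frac1N\sum_{i\in B_j}g_{V_i},\qquad\mu_j=P_j-\bar r_jP.
$$

*Noise.* By Sobolev embedding, $\|\cdot\|_*$ is dominated by a Hilbert–Sobolev norm in $\varphi$ on a ball containing $\Phi$. In that norm, $P_n-P$ and $\mu_j$ are averages of bounded, independent, centered terms, conditionally so for $\mu_j$. Second moments, the bounded differences inequality and a union bound give
$$
\mathbb E\|P_n-P\|_*\le Kn^{-1/2},\qquad \mathbb E(\|\mu_j\|_*\,|\,\mathcal G)\le KN^{-1/2},\qquad\max_j\|\mu_j\|_*=O_p(\sigma).\tag{A.1}
$$

*Spacing.* Let $H(v)=\mathbb P(\delta=1,T\in\mathcal T^\circ,V\le v)$. Its derivative lies in $[\kappa,1]$ almost everywhere on $[v_-,v_+]$. For uncensored observations in the window, $U_i=H(V_i)$ has subdensity one on $[0,H(v_+)]$.

Let $E_n\in\mathcal G$ be the event that the empirical subdistribution function of the $U_i$ is within $(\log n/n)^{1/2}$ of the identity on that interval. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(E_n)\ge1-2n^{-2}$. For $N\ge n^{2/3}$, on $E_n$, the order statistics satisfy $U_{(l)}=l/n+o(\Delta)$ uniformly in $l$. Hence, for large $n$,
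$$
\max_{i\in B_j}|V_i-\bar V_j|\le K\Delta,\qquad c\Delta\le\bar V_{j+1}-\bar V_j\le K\Delta,\tag{A.2}
$$
and $\bar V_1$ and $\bar V_L$ are within $K\Delta$ of $v_-$ and $v_+$.

### A.3. Proof of Theorem 4.1

(i) The block $B_j$ assigned to $t$ is $\mathcal G$-measurable. On $E_n$, all its $V_i$ are within $K\Delta$ of $F_T(t)$. Apply Lemma A.4 with
$$
r=\bar r_j,\qquad\varphi_0=\Big(\theta(t),\ N^{-1}\sum_{i\in B_j}\dot\vartheta(V_i)\Big)\in\Phi_0 .
$$
Since $\vartheta$ is Lipschitz, $\rho\le K\Delta$. By (A.1) and the boundedness of $\Theta$, the risk is at most $K(N^{-1/2}+N/n)$, uniformly in $t$ and over $\mathcal P$.

(ii) Take $(T,X)$ from the stated law. For the first law, let $C$ equal $t_-$ or $t_+$ with probability $1/2$ each, independently of $(T,X)$.

Let $q$ be a smooth function supported on $[-1,1]$ with $q(0)=1$. With $\Delta=n^{-1/3}$, put
$$
\tau(v)=v+\epsilon\Delta\,q\big((v-F_T(t))/\Delta\big),
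$$
where $\epsilon>0$ is small enough that $3/4\le\dot\tau\le5/4$. For large $n$, $\tau$ fixes $v_-$ and $v_+$. The second law has
$$
\tilde F(s|x)=\Lambda\big(\mathbf x'\vartheta(\tau(F_T(s)))\big),\qquad s\in\mathcal T,
$$
and the same conditional distribution elsewhere. Given $X$ and $T=s\in\mathcal T^\circ$, let $C=t_+$ with probability $1/\{2\dot\tau(F_T(s))\}$ and $C=t_-$ otherwise. For other values of $T$, keep probability $1/2$. Both laws belong to $\mathcal P$ and have the same $\vartheta$. Their marginal distribution functions differ by $\epsilon\Delta$ at $t$, so their values of $\theta(t)$ differ by at least $c\Delta$.

Uncensored observations in the window have densities $g_{F_T(s)}(x)/2$ and $g_{\tau(F_T(s))}(x)/2$ with respect to $F_T(ds)P(dx)$. These are bounded below, and they differ by $O(\Delta)$ on a set of mass $O(\Delta)$. The only other outcome affected is $\{\delta=0,Y=t_-\}$. Its probability given $X$ is bounded below and changes by $O(\Delta^2)$.

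The $\chi^2$ divergence per observation is therefore $O(\Delta^3)=O(1/n)$, and the Kullback–Leibler divergence between the two samples is at most a constant $K$. Every test between them then has maximal error probability at least $e^{-K}/4$ (Tsybakov, 2009, Theorem 2.2). This proves the bound. ∎

### A.4. Proof of Theorem 4.2

Work on $E_n$. Assumption 4.4 and $L\le1/\Delta$ give
$$
n^{-1/2}=o(\sigma),\qquad\sigma=o(\Delta),\qquad\Delta^2=o(n^{-1/2}),\qquad \sqrt L/N=o(n^{-1/2}).\tag{A.3}
$$
All remainders below are uniform in $j$ and $v$. We can write
$$
M(v,s)=M_0(s)1\{a_1\le s\le a_2\}-M_1\,1\{v<s\le a_2\},
$$
with $M_0$ affine and $M_1$ constant. Thus every sum below that is weighted by $M$ is a combination of two sums over runs of consecutive terms, and the terms do not depend on $v$. Its supremum over $v$ is controlled by maxima of partial sums.

*Step 1: block expansions.* The map $v\mapsto g_v(x)$ has a Lipschitz derivative, uniformly in $x$, and $\bar V_j$ is the block mean. Hence $\bar r_j=g_{\bar V_j}+O(\Delta^2)$. By Lemma A.4 and (A.1), $\hat\varphi_j-\varphi(\bar V_j)=O_p(\sigma)$. All the $\hat\varphi_j$ are thus interior with probability tending to one, and
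$$
\hat\varphi_j-\varphi(\bar V_j)=\mathcal I(\bar V_j)^{-1}\{\mu_j\nabla g_{\bar V_j}-(P_n-P)(g_{\bar V_j}\nabla g_{\bar V_j})\}+O_p(\Delta^2).
$$
Define
$$
e_j=m(\bar V_j)'\mathcal I(\bar V_j)^{-1}\mu_j\nabla g_{\bar V_j},\qquad\xi_j=A(\bar V_j)\,\mu_j\nabla g_{\bar V_j},
$$
and $\zeta_v(x)=\Lambda(\mathbf x'\vartheta(v))-m(v)'\mathcal I(v)^{-1}g_v(x)\nabla g_v(x)$. Expanding $\hat v_j$ and using (3.1),
$$
\hat v_j-\bar V_j=e_j+(P_n-P)\zeta_{\bar V_j}+O_p(\Delta^2)=O_p(\sigma).\tag{A.4}
$$
By (A.2) and (A.3), with probability tending to one the $\hat v_j$ increase, have spacings of exact order $\Delta$, and span $\mathcal V$.

Only blocks within $O(\Delta)$ of $\mathcal V$ contribute to $\hat\vartheta_n$. For these, expanding $\varphi(\hat v_j)$ about $\bar V_j$ gives
$$
\varepsilon_j:=\hat\varphi_j-\varphi(\hat v_j)=\xi_j-P_nh_{\bar V_j}+O_p(\Delta^2).\tag{A.5}
$$

*Step 2: interpolation.* Let $\Gamma_j$ be the tent functions on the nodes $\hat v_j$. Their integrals are $\hat d_j=(\hat v_{j+1}-\hat v_{j-1})/2$. Since $\dot\varphi$ is Lipschitz,
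$$
\hat\varphi(s)-\varphi(s)=\sum_j\Gamma_j(s)\varepsilon_j+O_p(\Delta^2),\qquad s\in\mathcal V .
$$
Also $\int M(v,s)\Gamma_j(s)\,ds=\hat d_jM(v,\bar V_j)+O_p(\Delta^2)$, except for a bounded number of indices near $v$, $a_1$ and $a_2$, where the error is $O_p(\Delta)$. Since $\varepsilon_j=O_p(\sigma)$, these errors contribute $O_p(\Delta\sigma)$ in total.

The function $s\mapsto P_nh_s$ has supremum and Lipschitz constant of order $O_p(n^{-1/2})$. Its Riemann sum may therefore be replaced by the integral. From (3.2) and (A.5),
$$
\hat\vartheta_n(v)-\vartheta(v)=\sum_j\hat d_jM(v,\bar V_j)\xi_j-\int M(v,s)P_nh_s\,ds+o_p(n^{-1/2}).\tag{A.6}
$$

*Step 3: estimated spacings.* Let $d_j=(\bar V_{j+1}-\bar V_{j-1})/2$. By (A.4),
$$
\hat d_j-d_j=(e_{j+1}-e_{j-1})/2+O_p(n^{-1/2}).
$$
The last term contributes $O_p(L\sigma n^{-1/2})=o_p(n^{-1/2})$ to (A.6).

The other term does not involve block $j$. Given $\mathcal G$, the pairs $(\xi_j,e_j)$ are independent and centered, with second moments $O(1/N)$. So $\xi_je_{j-1}$ and $\xi_je_{j+1}$ each form a martingale difference sequence with second moments $O(N^{-2})$. Doob's inequality bounds their contribution by $O_p(\sqrt L/N)$. By (A.3), we may replace $\hat d_j$ with $d_j$.

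*Step 4: spacings as inverse probabilities.* Let $\omega$ be the derivative of $H^{-1}$, extended by zero. It is bounded, and $\omega(U_i)=1/p(T_i)$ almost surely. Put $\omega_j=d_j/\Delta$. Then
$$
\omega_j=\frac1N\sum_{l=(j-2)N+1}^{(j-1)N}\frac1{2\Delta}\int_{U_{(l)}}^{U_{(l+2N)}}\omega(u)\,du .
$$
Each interval of integration has length $2\Delta(1+o(1))$ and lies within $4\Delta$ of $U_i$ for every $i\in B_j$. Therefore
$$
|\omega_j-\omega(U_i)|\le\frac1\Delta\int_{|u|\le4\Delta}|\omega(U_i+u)-\omega(U_i)|\,du+o(1).
$$
Sum the integral term over $i$ and divide by $n$. The expectation of the result is at most $8\sup_{|u|\le4\Delta}\|\omega(\cdot+u)-\omega\|_{L^1}$. This tends to zero because translation is continuous in $L^1$. Since all the weights are bounded,
$$
\frac1n\sum_{1<j<L}\sum_{i\in B_j}|\omega_j-1/p(T_i)|^2=o_p(1).\tag{A.7}
$$

*Step 5: conclusion.* The sum $\sum_jd_jM(v,\bar V_j)\xi_j$ equals
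$$
\frac1n\sum_j\sum_{i\in B_j}M(v,\bar V_j)\;\omega_jA(\bar V_j)\{\nabla g_{\bar V_j}(X_i)-P(g_{V_i}\nabla g_{\bar V_j})\}.
$$
Replace the factor after $M$ by $f_{V_i}(X_i)/p(T_i)$, and replace $M_0(\bar V_j)$ by $M_0(V_i)$. Given $\mathcal G$, the differences are independent and centered. By (A.2) and (A.7), their variances sum to $o_p(n)$. Kolmogorov's maximal inequality bounds the change by $o_p(n^{-1/2})$.

It remains to replace $\bar V_j$ by $V_i$ in the indicators. This affects a bounded number of runs of at most $N$ observations. By Hoeffding's inequality and a union bound over all runs, the change is $O_p(\sqrt{N\log n}/n)=o_p(n^{-1/2})$. Together with (A.6), this proves the expansion.

The functions $\psi_i(v)$ are bounded and centered. Their first part is built from fixed bounded functions multiplied by indicators of intervals in $V_i$. Their second part is Lipschitz in $v$. The class is therefore Donsker, and weak convergence follows. ∎

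### A.5. Proof of Theorem 4.3

By Step 1, $\hat\varphi\to_p\varphi$ uniformly near $\mathcal V$. Its right derivative differs from $\dot\varphi$ by $O_p(\Delta+\sigma/\Delta)=o_p(1)$. Hence the plug-in versions of $f_s$ and $h_s$ are consistent, uniformly in $(s,x)$. Also $\hat d_j/\Delta-\omega_j=O_p(\sigma/\Delta)$, so (A.7) holds for the estimated weights.

Condition on the data and consider $n^{-1/2}\sum_iR_i\{\hat\psi_i(v)-\psi_i(v)\}$. For the integral term of (4.1), the expected supremum over $v$ is at most $K\sup_{s,x}\|\hat h_s(x)-h_s(x)\|=o_p(1)$.

For the first term, first keep the indicators evaluated at $\hat v_j$ and replace the remaining factors by their true values. The squared differences sum to $o_p(n)$, so Kolmogorov's inequality makes the change $o_p(1)$. Then replace $\hat v_j$ by $V_i$ in the indicators. This affects a bounded number of runs of length $O(N)$, and costs $O_p(\sqrt{N\log n/n})=o_p(1)$ as in Step 5.

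The bootstrap process is thus asymptotically equivalent to $n^{-1/2}\sum_iR_i\psi_i$. For a Donsker class, this multiplier process converges conditionally, in probability, to the limit of the empirical process (van der Vaart and Wellner, 1996, Theorem 2.9.6). ∎

### A.6. Proof of Theorem 4.4

We verify the two properties used in Lemma A.3 at the true value, where $\gamma=1/\mathbb P(T=t)$. On each segment the indices $u$ and $u_-$ are distinct and have positive slopes. Injectivity follows by differentiating in $z$ and applying Lemma A.2, as in Theorem 2.1(ii).

A vanishing directional derivative gives, on each segment and hence for all $z$,
$$
s\Lambda(u)+\lambda(u)\ell=s\Lambda(u_-)+\lambda(u_-)\ell_-,
$$
where $s$ is real and $\ell,\ell_-$ are real affine functions. We show that all three vanish.

For the logit, the proof of Lemma A.2 provides a non-real point at which one of $\lambda(u)$ and $\lambda(u_-)$ has a double pole and the other is regular. A non-zero real affine function cannot vanish there, and $\Lambda$ has only simple poles. So the corresponding affine function is zero. The simple pole then forces $s=0$, and the other affine function vanishes too.

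For the cloglog, the identity reads
$$
\exp(-e^u)(e^u\ell-s)=\exp(-e^{u_-})(e^{u_-}\ell_--s).
$$
If the two second factors were not identically zero, the logarithm of the absolute value of their ratio would be $O(z)$ as $z\to\infty$. But $|e^u-e^{u_-}|$ grows exponentially. Both factors therefore vanish, which gives $s=0$ and $\ell=\ell_-=0$.

The proofs of Lemmas A.3 and A.4 now apply to this family at the true value. Here $\rho=0$, and $\eta=O_p(n^{-1/2})$ because the block contains a fraction $p(t)\mathbb P(T=t)+o_p(1)$ of the sample. The expansion in Lemma A.4 and the central limit theorem complete the proof. ∎

### A.7. Proof of Corollary 5.1

Split each summand as
$$
(\hat v_j-\bar V_j)+(\bar V_j-V_i)+(F_T-\hat F_{KM})(Y_i).
$$
The middle term sums to zero over complete blocks, so it contributes $O_p(\Delta^2)$.

For the first term, use (A.4) and repeat Step 5 with unit weights. Uniformly in $t$, and up to $o_p(n^{-1/2})$, its contribution is
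$$
\frac1n\sum_{i=1}^n\delta_i1\{t_-<Y_i\le t\}\,m(V_i)'\mathcal I(V_i)^{-1}\{\nabla g_{V_i}(X_i)-P(g_{V_i}\nabla g_{V_i})\}+\int_{v_-}^{F_T(t)}(P_n-P)\zeta_v\,dH(v).
$$
This is a centered empirical average over a Donsker class.

The last term gives the stated probability limit, because $\hat F_{KM}\to_pF_{KM}$ uniformly up to $t_+$. Under independence, $F_{KM}=F_T$ there. The Kaplan–Meier map and the integration map are Hadamard differentiable (van der Vaart and Wellner, 1996, Section 3.9.4). The contribution of the last term is then also uniformly asymptotically linear, with the discarded observations adding only $O_p(\Delta n^{-1/2})$. Joint weak convergence of the two linear parts proves the claim. ∎
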